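Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE EXACT RATE OF THE METHOD OF STEEPEST DESCENT FOR NONLINEAR EQUATIONS IN REAL $L_p$, $2<p<\infty$

**Abstract.** Let $F$ be a Lipschitz, strongly accretive operator with condition number $\kappa$, defined on the whole of a real space $L_p$, $2<p<\infty$. With a suitable constant step, the process $x_{n+1}=x_n-\varepsilon F(x_n)$ converges with ratio $1-c_p\kappa^{-2p/(2p-1)}$. In $L_p(0,1)$ no choice of steps gives a better order. In Hilbert space the exponent is $2$.

**1.** M. M. Vainberg $^{(1)}$ solved the equation $F(x)=0$ in spaces with a smooth norm, such as $L_p$ with $p\geqslant2$, by the process

$$x_{n+1}=x_n-\varepsilon F(x_n).\tag{1}$$

Let $M$ be the Lipschitz constant of $F$, let $m$ be its constant of strong accretivity, and put $\kappa=M/m$. His Theorem 3 gives geometric convergence with a ratio $q$ for which $1-q$ is of order $\kappa^{-2}$. The process has since been studied extensively (see $^{(2-4)}$), but the published estimates for $L_p$, $2\leqslant p<\infty$, that we know do not improve this order. In Hilbert space it cannot be improved, as multiplication by $m+i\sqrt{M^2-m^2}$ in the plane shows. For weighted $\ell_1^n$ and $\ell_\infty^n$, which are not smooth, the order is $\kappa^{-1}$ $^{(4)}$.

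We ask whether $\kappa^{-2}$ is the true order in the non-Hilbert spaces $L_p$ covered by Vainberg's theorem. Two facts suggest that rotation is obstructed there. Bounded orbits of nonexpansive maps of real $\ell_p^n$, $p\ne2$, approach periodic orbits $^{(5)}$, and real $L_p$, $p\ne2$, has positive numerical index $^{(6)}$. We prove that for real scalars and $2<p<\infty$ the true order is $\kappa^{-2p/(2p-1)}$. Thus, for large $\kappa$, the method is faster in each of these spaces than in Hilbert space. We also find the exact decay rate of the residual for the continuous process with $m=0$.

**2.** Throughout, $2<p<\infty$ and $E=L_p(\Omega,\mu)$ is real, with $\mu$ $\sigma$-finite. Put

$$r=\frac p{p-1},\qquad \theta=r+1\in(2,3),\qquad Ja=|a|^{p-2}a,\qquad ja=J^{-1}a=|a|^{r-2}a,$$

and $(y,x)=\int yx\,d\mu$. The positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $p$. We consider operators $F:E\to E$ such that, for all $u,v\in E$,

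$$\|F(u)-F(v)\|\leqslant M\|u-v\|,\qquad (J(u-v),F(u)-F(v))\geqslant m\|u-v\|^p.\tag{2}$$

These inequalities follow from the hypotheses of Theorem 3 of $^{(1)}$. Differentiability is not needed.

**Theorem 1.** *Let $F$ satisfy (2) with $m>0$, let $x_0$ be its unique zero, and let $0<\varepsilon M\leqslant c\kappa^{-1/(2p-1)}$. Then, for every $x_1$, process (1) satisfies*

$$\|x_{n+1}-x_0\|\leqslant C\kappa^2q^n\|x_1-x_0\|,\qquad q=e^{-m\varepsilon/(2p)}.$$

*For the largest admissible step, $1-q\asymp\kappa^{-2p/(2p-1)}$.*

In the proofs we take $M=1$. For $\varepsilon\leqslant1$, $h=u-v$ and $k=F(u)-F(v)$, Taylor's formula gives

$$\|h-\varepsilon k\|^p\leqslant(1-pm\varepsilon)\|h\|^p+C\varepsilon^2\|h\|^{p-2}\|k\|^2.\tag{3}$$

Since $\|k\|\leqslant\|h\|$, the map $I-\varepsilon F$ is a contraction for $\varepsilon\leqslant cm$. This gives the zero $x_0$ and the classical rate. To allow longer steps, we show that along the iterates the residual is, on average, much smaller than the error. The proof occupies items 3–5.

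**3.** In items 3 and 4, $F$ satisfies (2) with $M=1$ and $m=0$. The first lemma uses the device of rescaling a test vector on a subset, which was applied to linear operators in $^{(6)}$.

**Lemma 1.** *Let $f\in L_r$ and let $A\subset\Omega$ be measurable. Put $h=jf$ outside $A$ and $h=2^{r-2}jf$ on $A$. Then, for $u\in E$ and $t>0$,*

$$(f,F(u+th)-F(u))\geqslant-t\int_A|f|^r.$$

*Proof.* Put $g=f1_A$ and $h_\pm=\frac t2j(f\pm g)$, so that $h_++h_-=th$. Apply accretivity to the four sides of the parallelogram with vertices $u$, $u+h_\pm$, $u+th$, pairing the sides parallel to $h_\pm$ with $f\pm g$. Half the sum of these inequalities is

$$(f,F(u+th)-F(u))+(g,F(u+h_+)-F(u+h_-))\geqslant0.$$

The second term is at most $\|g\|_r\|h_+-h_-\|_p=2^{r-2}t\int_A|f|^r$. ∎

For a triple $u=(u_1,u_2,u_3)\in E^3$ put $k_i=F(u_i)$, and define pointwise

$$\rho=\max_{i,l}|u_i-u_l|,\qquad K=\max_i|k_i|,\qquad W=(u_2-u_3)(k_1-k_3)-(u_1-u_3)(k_2-k_3).$$

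The function $|W|$ is invariant under permutations of the triple, and $|W|\leqslant C\rho K$. It measures how fast the ratios of the differences $u_i-u_l$ change. The next lemma shows that such a change costs energy.

**Lemma 2.** *There are $\ell_0=\ell_0(p)\in(0,1)$ and a continuous functional $V$ on $E^3$, with $0\leqslant V(u)\leqslant C\|\rho\|^p$, such that for $0<\ell\leqslant\ell_0$ and $\varepsilon>0$*

$$c\ell^r\int\rho^{p-2}|W|\leqslant\frac{V(u)-V(u-\varepsilon k)}\varepsilon+C\int\Big(\ell^\theta\rho^{p-1}(\rho+K)+\varepsilon(\rho+\varepsilon K)^{p-2}K^2\Big).\tag{4}$$

*Proof.* a) For a number $T=T(p)$, chosen below, let

$$v(a,b)=\min\Big\{\frac1p\int_{-T}^T(|y'|^p+|y|^p)\,d\tau:\ y(-T)=a,\ y(T)=b\Big\}.$$

The minimizer is unique, depends continuously on $(a,b)$, and satisfies $|y|+|y'|\leqslant C(|a|+|b|)$. Together with $f=Jy'$ it solves

$$y'=jf,\qquad f'=Jy.\tag{5}$$

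At each point of $\Omega$ take $a=u_1-u_3$, $b=u_2-u_3$, $k_a=k_1-k_3$, $k_b=k_2-k_3$, and put $\Gamma(f)=f(T)k_b-f(-T)k_a$. Subtract from $y$ the affine function with end values $\varepsilon k_a,\varepsilon k_b$. Taylor's formula and (5) give

$$v(a-\varepsilon k_a,b-\varepsilon k_b)\leqslant v(a,b)-\varepsilon\Gamma(f)+C\varepsilon^2(\rho+\varepsilon K)^{p-2}K^2.\tag{6}$$

b) Let $(\tilde y,\tilde f)$ be a measurable pair on $[-T,T]\times\Omega$, absolutely continuous in $\tau$, with $\tilde y(-T)=a$, $\tilde y(T)=b$, $|\tilde y|\leqslant C\rho$ and $|\tilde f|\leqslant C\rho^{p-1}$. Suppose it solves (5), except that $\tilde y'=2^{r-2}j\tilde f$ on a set $A$ with sections $A_\tau\subset\Omega$.

The curves $\tilde y(\tau)$, $\tilde f(\tau)$ and $F(u_3+\tilde y(\tau))$ are Lipschitz with values in reflexive spaces, so they are differentiable almost everywhere. We have

$$\frac d{d\tau}\big(\tilde f,F(u_3+\tilde y)-F(u_3)\big)\geqslant-\int_{A_\tau}|\tilde f|^r.$$

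Indeed, the term containing $\tilde f'=J\tilde y$ is nonnegative by (2), and Lemma 1 with $t\to0$ bounds the other term. Hence

$$\int\Gamma(\tilde f)\geqslant-\iint_A|\tilde f|^r.\tag{7}$$

c) We now construct such a pair. Let $(Y,Z)$ solve (5) with $Y(0)=1$ and $Z(0)=0$. Explicitly,

$$Z'=(1+(p-1)|Z|^r)^{1/r},\qquad Y^p=1+(p-1)|Z|^r.$$

The function $Y$ is even, $Z$ is odd, and both are smooth away from $0$. For $\varphi=Z/Y^{p-1}$ we have $\varphi'=Y^{-p}$ and $(\log Y)'=j\varphi$. As $\tau\downarrow0$,

$$Y(\tau)=1+\tau^r/r+O(\tau^{2r}),\qquad\varphi(\tau)=\tau+O(\tau^\theta).$$

The odd function $\Lambda(z)=\log\big(Y(T+z)/Y(T-z)\big)$ has positive derivative on $(-T,T)$. Fix $T$ so large that $\Lambda(T/2)\geqslant\log2$.

Let $\Omega_0$ be the set where $b\ne0$ and $1/2\leqslant a/b\leqslant2$. Outside $\Omega_0$ take $(\tilde y,\tilde f)=(y,f)$. At a point of $\Omega_0$ we may assume $a,b>0$, since (5) is invariant under a change of sign. Then

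$$y=\alpha Y(\tau-z),\qquad \Lambda(z)=\log(a/b),\qquad |z|\leqslant T/2,\qquad \alpha\asymp a\asymp b\asymp\rho,$$

$$\Gamma(f)=a^{p-1}\varphi(T+z)k_a+b^{p-1}\varphi(T-z)k_b.\tag{8}$$

Define $\gamma<1$, $\ell'$ and $\lambda$ by

$$\gamma^r=2^{r-2},\qquad \varphi(\ell')=\varphi(\gamma\ell)/\gamma,\qquad \lambda=Y(\gamma\ell)/Y(\ell').$$

For small $\ell$ the expansions above give $\ell'=\ell+O(\ell^\theta)$ and $-\log\lambda\asymp\ell^r$. Put

$$(\tilde Y,\tilde Z)(\tau)=\begin{cases}(Y(\tau),\,Z(\tau)),&\tau\leqslant0,\\ (Y(\gamma\tau),\,\gamma^{-1}Z(\gamma\tau)),&0\leqslant\tau\leqslant\ell,\\ (\lambda Y,\,\lambda^{p-1}Z)(\tau-\ell+\ell'),&\tau\geqslant\ell.\end{cases}$$

This pair is continuous and solves (5), except that $\tilde Y'=2^{r-2}j\tilde Z$ on $(0,\ell)$. For $(\tilde y,\tilde f)$ we take one of the two pairs

$$(\tilde\alpha\tilde Y,\ \tilde\alpha^{p-1}\tilde Z)(\tau-\tilde z),\qquad(\tilde\alpha\tilde Y,\ -\tilde\alpha^{p-1}\tilde Z)(\tilde z-\tau),$$

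with $\tilde\alpha,\tilde z$ determined by the end values $a,b$. The equation for $\tilde z$ reads $\Lambda(\tilde z)=\Lambda(z)\pm\log\lambda+O(\ell^\theta)$. For small $\ell$ it has a solution with $|\tilde z-z|\asymp\ell^r$, and the sign of $\tilde z-z$ is opposite for the two pairs.

Formula (8) holds for $\tilde f$ with $\tilde z$ in place of $z$, up to $O(\ell^\theta\rho^{p-1}K)$. Since $\varphi'(T+z)=(\alpha/a)^p$, $\varphi'(T-z)=(\alpha/b)^p$ and $2r>\theta$, we obtain

$$\Gamma(\tilde f)-\Gamma(f)=(\tilde z-z)\frac{\alpha^p}{ab}\,W+O(\ell^\theta\rho^{p-1}K).$$

At each point of $\Omega_0$ choose, according to the sign of $W$, the pair for which the main term is nonpositive. Since $\int_0^\ell|\tilde Z|^r\leqslant C\ell^\theta$, inequality (7) gives

$$\int\Gamma(f)\geqslant c\ell^r\int_{\Omega_0}\rho^{p-2}|W|-C\ell^\theta\int\rho^{p-1}(\rho+K).\tag{9}$$

d) Let $V$ be the sum of $\int v(u_1-u_3,u_2-u_3)$ over the three cyclic permutations. The three sets $\Omega_0$ cover $\{\rho>0\}$: take as $u_3$ an extreme value farthest from the middle one. Adding (6) and (9) over the permutations gives (4). ∎

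**4.** We apply Lemma 2 to three time shifts of one trajectory. Put $\bar x(t)=x_{n+1}$ for $n\varepsilon\leqslant t<(n+1)\varepsilon$, $n\geqslant0$. Put $x(t)=x_1-\int_0^tF(\bar x)$ for $t\geqslant0$ and $x(t)=x_1$ for $t<0$. For $t\geqslant0$,

$$\bar x(t+\varepsilon)=\bar x(t)-\varepsilon F(\bar x(t)),\qquad|x-\bar x|\leqslant\varepsilon|\dot x|.$$

Given a positive, locally Lipschitz weight $\omega$, write $[u]^p=\int_{\mathbb R}\omega(t)\|u(t)\|^pdt$.

**Lemma 3.** *Let $0<\delta\leqslant1$, $\varepsilon\leqslant\min(1/5,\delta^{\theta-2})$, $\omega(0)=1$ and $-\delta\leqslant\omega'/\omega\leqslant\delta^\theta$. Suppose that $[x]$ and $[\dot x]$ are finite and that $\|\dot x(t)\|^p\leqslant Be^{\delta t}$ for $t\geqslant0$. Then*

$$[\dot x]^p\leqslant C\delta^p[x]^p+C\delta^{-\theta}B.$$

*Proof.* Put $N^p=[\dot x]^p+\delta^{-\theta}B$ and $\beta=1-2/\theta$. Note that $\omega(t)\leqslant e^{\delta|t-t'|}\omega(t')$.

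a) Let $R\geqslant1/5$ and $|s_i|\leqslant R$ for $i=1,2,3$. Form $\rho,K,W$ from $u_i=x(t+s_i)$ and $k_i=-\dot x(t+s_i)$. We claim that

$$G:=\int_{\mathbb R}\omega\int\rho^{p-2}|W|\,d\mu\,dt\leqslant CR^{p-1}(\delta R)^\beta e^{\delta R}N^p.\tag{10}$$

We have $[K]^p\leqslant Ce^{\delta R}N^p$ and $[\rho]^p\leqslant CR^pe^{\delta R}N^p$. So for $\delta R\geqslant1$, (10) follows from Hölder's inequality.

Let $\delta R\leqslant1$. The times $t<-R$ contribute nothing to $G$, and the times $|t|\leqslant R$ contribute at most $CR^pB$. For $t\geqslant R$ replace $x(t+s_i)$ by $\bar x(t+s_i)$. The gradient of $\rho^{p-2}|W|$ with respect to $u$ is at most $C\rho^{p-2}K$, so this changes $G$ by at most $C\varepsilon R^{p-2}N^p$.

Apply (4) to the triple $\bar x(t+s_i)$, and call its energy $V(t)$. Since $\omega(t)-\omega(t-\varepsilon)\leqslant\varepsilon\delta^\theta\omega(t)$,

$$\int_R^\infty\omega\,\frac{V(t)-V(t+\varepsilon)}\varepsilon\,dt\leqslant\frac1\varepsilon\int_R^{R+\varepsilon}\omega V+\delta^\theta\int_R^\infty\omega V\leqslant C\delta^\theta R^pN^p.$$

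Collecting the terms, we get

$$\ell^{\theta-1}G\leqslant CR^p(\ell^\theta+\delta^\theta+\varepsilon R^{-2})N^p\leqslant CR^p(\ell^\theta+\delta^{\theta-2}R^{-2})N^p.$$

The choice $\ell=\ell_0(\delta R)^\beta/(5R)$ proves (10).

b) Let $1/5\leqslant s\leqslant L\leqslant1/(2\delta)$. Put

$$h(t)=\Delta_sx(t)=x(t+s)-x(t),\qquad w(t,t')=h(t')\dot h(t)-h(t)\dot h(t').$$

Up to sign, $w$ is the difference of the functions $W$ for the triples of times $(t+s,t'+s,t')$ and $(t,t'+s,t')$. For both triples $\rho\geqslant|h(t')|$. Define

$$g(t)=\int_{\mathbb R}e^{-|\tau|/L}|h(t+\tau)|^{p-2}|w(t,t+\tau)|\,d\tau.$$

By (10) with $R=L+|\tau|$,

$$\iint\omega g\leqslant CL^p(\delta L)^\beta N^p.\tag{11}$$

At almost every point of $\Omega$ the function

$$\Phi(t)=\int_{\mathbb R}e^{-|\tau|/L}|h(t+\tau)|^{p-1}d\tau$$

is finite and locally absolutely continuous. Differentiating the kernel gives $|\dot\Phi|\leqslant\Phi/L$. Differentiating $h$ instead gives

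$$\Phi\dot h-\frac{\dot\Phi h}{p-1}=\int_{\mathbb R}e^{-|\tau|/L}\big(|h|^{p-2}\operatorname{sgn}h\big)(t+\tau)\,w(t,t+\tau)\,d\tau.$$

Thus $\Phi\,(|\dot h|-|h|/L)\leqslant g$. The function $\Psi(t)=\int_{t-s}^{t+s}|h|^{p-1}$ is at most $3\Phi$, so

$$\Psi|\dot h|\leqslant\Psi|h|/L+3g.$$

We also have

$$|\Delta_sh(t)|^p\leqslant C\big(|h(t)|^{p-1}+|h(t+s)|^{p-1}\big)\int_t^{t+s}|\dot h|.$$

Integrate this with the weight $\omega$, and use (11), $\iint\omega\Psi|h|\leqslant Cs[h]^p$ and $[h]\leqslant CsN$. The result is

$$[\Delta_s^2x]^p\leqslant C\iint\omega\Psi|\dot h|\leqslant Cs^p\Big(\frac sL+\Big(\frac Ls\Big)^{p+\beta}(\delta s)^\beta\Big)N^p.$$

Take $L=s(\delta s)^{-\eta}$ with $\eta=\beta/(p+\beta+1)$. For $1/5\leqslant s\leqslant c/\delta$ this choice is admissible, and

$$[\Delta_s^2x]\leqslant Cs(\delta s)^{\eta/p}N.\tag{12}$$

c) Since $\|F(x_{n+1})-F(x_n)\|\leqslant\varepsilon\|F(x_n)\|$, for $t\geqslant0$ and $0\leqslant\tau\leqslant1/5$ we have

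$$\|\dot x(t+\tau)-\dot x(t)\|\leqslant(e^{2/5}-1)\|\dot x(t)\|\leqslant\tfrac12\|\dot x(t)\|.$$

Hence $[\dot x]\leqslant10[\Delta_{1/5}x]\leqslant C[x]$. This proves the lemma when $\delta$ is bounded below.

For small $\delta$, the identity $\Delta_{2s}=2\Delta_s+\Delta_s^2$ gives

$$\frac{[\Delta_sx]}s\leqslant\frac{[\Delta_{2s}x]}{2s}+\frac{[\Delta_s^2x]}{2s}.$$

Start from $s=1/5$ and double until reaching a value $S\in(c_1/(2\delta),c_1/\delta]$. By (12) the last terms sum to at most $Cc_1^{\eta/p}N$. For $c_1$ small enough,

$$[\dot x]\leqslant2[\Delta_Sx]/S+N/2\leqslant C\delta[x]+N/2.$$

Since $N\leqslant[\dot x]+(\delta^{-\theta}B)^{1/p}$, the lemma follows. ∎

**5.** We now prove Theorem 1. Take $x_0=0$ and put $\delta_*=m^{1/\theta}$. The condition on the step becomes $\varepsilon\leqslant c\delta_*^{\theta-2}$. We shall choose a large constant $C_1$, and then a small $c\leqslant1/(4C_1)$.

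Let $\delta_*\leqslant\delta\leqslant1$ and $\nu=m-C_1\varepsilon\delta^2$, so that $-\delta\leqslant\nu\leqslant\delta^\theta$. We show that the estimate

$$\|x_{n+1}\|^p\leqslant Be^{\delta n\varepsilon/2}\qquad(n\geqslant0)\tag{13}$$

implies

$$\|x_{n+1}\|^p\leqslant C\delta^{-p}Be^{-\nu n\varepsilon}\qquad(n\geqslant0).\tag{14}$$

Fix $t_1>0$. Let $\omega(0)=1$, and let $\omega'/\omega$ equal $\delta^\theta$ for $t<0$, $\nu$ on $(0,t_1)$, and $-\delta$ for $t>t_1$. Put

$$P_n=\omega(n\varepsilon)\|x_{n+1}\|^p,\qquad Q_n=\omega(n\varepsilon)\|F(x_{n+1})/\delta\|^p.$$

By (13) and $\|F(x)\|\leqslant\|x\|$, both sequences are summable and Lemma 3 applies. Negative times contribute at most $\delta^{-\theta}B$ to $[x]^p$, and $\varepsilon\delta^{2-\theta}\leqslant1$. Therefore

$$\varepsilon^2\delta^2\sum Q_n\leqslant C\varepsilon^2\delta^2\sum P_n+C\delta^{-p}B.$$

By (3) and Young's inequality,

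$$P_{n+1}-P_n\leqslant\varepsilon^2\delta^2\big(-\tfrac12C_1P_n+C(P_n+Q_n)\big).$$

In these two inequalities $C$ depends neither on $C_1$ nor on $t_1$. Sum the second over all $n$ and use the first. For large $C_1$ this gives

$$\varepsilon^2\delta^2\sum(P_n+Q_n)\leqslant C\delta^{-p}B.$$

The partial sums of the second inequality now give $P_n\leqslant C\delta^{-p}B$. Since $t_1$ is arbitrary, (14) follows.

By (3), estimate (13) holds with $\delta=1$ and $B=\|x_1\|^p$. Since $-\nu\leqslant\delta^2/4$, estimate (14) yields (13) again, with $\delta$ replaced by $\max(\delta^2/2,\delta_*)$ and $B$ by $C\delta^{-p}B$. We use the implication for the successive values $\delta=2^{1-2^i}>\delta_*$, and finally for $\delta=\delta_*$, where $\nu\geqslant m/2$.

There are at most $2+\log_2\log_2(2/\delta_*)$ of these values, and their product is at least $\delta_*^3$. Hence

$$\|x_{n+1}\|^p\leqslant C\delta_*^{-4p}e^{-mn\varepsilon/2}\|x_1\|^p.$$

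As $\delta_*^{-4}=\kappa^{4/\theta}\leqslant\kappa^2$, Theorem 1 is proved. ∎

**6.** When $m=0$, the residual of the continuous process need not decrease in Hilbert space, as a rotation shows. In $E$ it decays at a power rate.

**Theorem 2.** *Let $F$ satisfy (2) with $m=0$ and have a zero $x_0$. Then every solution of $\dot X=-F(X)$ satisfies*

$$\|F(X(t))\|\leqslant CM(1+Mt)^{-(p-1)/(2p-1)}\|X(0)-x_0\|,\qquad t\geqslant0.$$

*Proof.* Take $M=1$ and $x_0=0$. By accretivity, $\|X(t)\|$ and $\sigma(t)=\|F(X(t))\|$ do not increase. Run (1) from $x_1=X(0)$. By (3), both $\|x_n\|^p$ and $\|F(x_n)\|^p$ grow by at most the factor $1+C\varepsilon^2$ per step. So for $1\leqslant H\leqslant t_1$ and small $\varepsilon$, Lemma 3 applies with

$$\omega=e^{-|t|/t_1},\qquad \delta^\theta=H/t_1,\qquad B=\sigma(0)^p.$$

Letting $\varepsilon\to0$ and dividing by $t_1$, we get

$$\sigma(t_1)^p\leqslant C(H/t_1)^{p/\theta}\|X(0)\|^p+C\sigma(0)^p/H.$$

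Fix a large $H$ and apply this to the solution starting at $X(t)$. For $t\geqslant H$ we obtain

$$\sigma(2t)\leqslant Ct^{-1/\theta}\|X(0)\|+\sigma(t)/2.$$

Since $2^{1/\theta}<2$ and $\sigma\leqslant\|X(0)\|$, induction gives $\sigma(t)\leqslant C(1+t)^{-1/\theta}\|X(0)\|$. ∎

**7.** Both exponents are exact, and variable steps do not help.

**Theorem 3.** *Let $E$ be real $L_p(0,1)$, $2<p<\infty$. For every sufficiently large $\kappa$ there are a linear operator $F$ satisfying (2) with $M/m=\kappa$ and a point $x_1\ne0$ such that, for any real steps $\varepsilon_n$ in (1),*

$$\|x_{n+1}\|\geqslant\big(1-C\kappa^{-2p/(2p-1)}\big)\|x_n\|.$$

*For every sufficiently large $t$ there are a linear $F$ satisfying (2) with $m=0$, $M=1$, and a solution of $\dot X=-F(X)$ with $\|F(X(t))\|\geqslant ct^{-(p-1)/(2p-1)}\|X(0)\|>0$.*

The construction needs a damping operator of order $\theta>2$. Differential operators of order above two are never accretive in $L_p$, $p\ne2$ $^{(7)}$. A fractional Laplacian of any fixed order above two also fails to be accretive when $p$ is near $1$ or $\infty$ $^{(8)}$. The following lemma supplies what is needed.

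We work in $L_r$ on a circle of arbitrary length. Put

$$\Theta(a,b)=\big||a|^{r/4}\operatorname{sgn}a-|b|^{r/4}\operatorname{sgn}b\big|^4\asymp|a-b|^4(|a|+|b|)^{r-4},$$

$$\mathcal N(w)=\int\Theta(w(s),w(s+1))\,ds,$$

$$Dw=\int_1^\infty\big(-t^2w''+w(\cdot+t)-2w+w(\cdot-t)\big)\,t^{-1-\theta}dt.$$

The operator $D$ multiplies $e^{i\xi s}$ by a number in $[0,C|\xi|^\theta]$.

**Lemma 4.** *For real trigonometric polynomials $w$, we have $(jw,Dw)\geqslant c\,\mathcal N(w)$.*

*Proof.* We may assume that $w$ is not constant. Put $\mathcal E(t)=\int\Delta_tw\,\Delta_t(jw)\,ds$. Then

$$(jw,Dw)=\int_1^\infty\Big(t^2\int j'(w)w'^2ds-\mathcal E(t)\Big)t^{-1-\theta}dt.$$

The product $\Delta_tw\,\Delta_t(jw)$ equals the integral of $j'(a)+j'(b)$ over all pairs $a<b$ lying between $w(s)$ and $w(s+t)$. For such a pair, $[s,s+t]$ contains a component $I$ of $\{a<w<b\}$ on which $w$ passes from one level to the other. For given $I$, the set of such $s$ has measure at most $(t-|I|)_+$. Since $\int_I|w'|\geqslant b-a$,

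$$(t-|I|)_+\leqslant\frac1{b-a}\int_I\big(t|w'|-(b-a)\big)_+ds.$$

Sum over $I$ and integrate over $a<b$, writing $l=b-a$. This gives

$$\mathcal E(t)\leqslant\int\!\!\int_0^{t|w'|}(t|w'|-l)\,\frac{j(w+l)-j(w-l)}l\,dl\,ds.$$

By homogeneity,

$$(jw,Dw)\geqslant\int|w|^rP(|w'/w|)\,ds,\qquad P(z)=z^\theta\int_z^\infty\psi(\tau)\tau^{-1-\theta}d\tau,$$

where

$$\psi(\tau)=\int_0^\tau\frac{\tau-l}l\int_0^l\chi(u)\,du\,dl,\qquad\chi(u)=2j'(1)-j'(1+u)-j'(1-u).$$

The function $\chi$ is negative on $(0,1)$ by convexity, and on $(1,\infty)$ it increases to $2j'(1)>0$. So it changes sign exactly once, from minus to plus. Integration from $0$ and division by $l$ preserve this property, so $\psi$ has it too. Moreover, $-\psi\asymp\tau^4$ near $0$ and $\psi\asymp\tau^2$ near $\infty$.

By Fubini's theorem, $\int_0^\infty\psi\,\tau^{-1-\theta}d\tau$ is a multiple of

$$\int_0^\infty\chi(u)u^{-r}du=(r-1)\int_{\mathbb R}\frac{1-|y|^{r-2}}{|1-y|^r}\,dy.$$

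The last integral converges absolutely and changes sign under $y\mapsto1/y$, so it vanishes. Therefore $P(z)>0$ for $z>0$, and $P(z)\asymp\min(z^4,z^2)$.

Now consider an interval $[s,s+1]$. By homogeneity we may assume that $w$ equals $1$ at one end and $1-4d$ at the other, with $0\leqslant d\leqslant1/2$. Some subinterval has $1/2\leqslant w\leqslant3/2$ and $\int|w'|\geqslant d$. On it,

$$|w|^rP(|w'/w|)\geqslant cd^3(|w'|-d/2).$$

Hence

$$\int_s^{s+1}|w|^rP(|w'/w|)\geqslant cd^4\geqslant c\,\Theta(w(s),w(s+1)).$$

Integration over $s$ completes the proof. ∎

*Proof of Theorem 3.* For a trigonometric polynomial $u$ put $w=(I+D)^{-1}u$ and $A_1u=u-w=Dw$. By Lemma 4, $\|w\|_r\leqslant\|u\|_r$, so $\|A_1\|\leqslant2$. Since $(a-b)(ja-jb)\geqslant c\,\Theta(a,b)$,

$$(ju,A_1u)=(ju-jw,u-w)+(jw,Dw)\geqslant c\int\Theta(u,w)+c\,\mathcal N(w)\geqslant c\,\mathcal N(u).$$

The last step is the triangle inequality in $L_4$.

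Next take the standard fourth-order difference for the derivative, with fourth-difference damping:

$$A_2u=8\big(u(\cdot+1)-u(\cdot-1)\big)-\big(u(\cdot+2)-u(\cdot-2)\big)+(\Delta_1^4u)(\cdot-2).$$

Then $(ju,A_2u)=\int\mathcal H(u(s-1),u(s),u(s+1))\,ds$, where

$$\mathcal H(a,b,d)=4\Pi(a,b)+4\Pi(b,d)-\Pi(a,d)+(a-2b+d)(ja-2jb+jd),$$

$$\Pi(a,b)=b\,ja-a\,jb-\tfrac{2-r}r(|b|^r-|a|^r).$$

Near $(1,1)$ the function $\Pi$ is $(b-a)^3$ times a smooth function. Also $4y^3+4z^3-(y+z)^3=3(y+z)(y-z)^2$. So, for small $\tau=|y|+|z|$,

$$\mathcal H(1-y,1,1+z)=(r-1)(y-z)^2+O(|y-z|\tau^2+\tau^4)\geqslant-C\tau^4.$$

By homogeneity and compactness, $\mathcal H(a,b,d)\geqslant-C(\Theta(a,b)+\Theta(b,d))$ everywhere. Thus $(ju,A_2u)\geqslant-C\mathcal N(u)$.

It follows that $A=c(A_2+CA_1)$, with suitable constants, is accretive in $L_r$ and has norm at most $1/2$, whatever the length of the circle. Its adjoint is accretive in $L_p$, because $(Jh,A^*h)=(ju,Au)$ for $u=Jh$.

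Take the length $2\pi/\xi$, with $\xi$ small, and identify the resulting $L_p$ isometrically with $L_p(0,1)$. On the plane of functions $\operatorname{Re}(\zeta e^{i\xi s})$ the norm is proportional to $|\zeta|$. The operator $A^*$ multiplies $\zeta$ by a number $\lambda$ with

$$0\leqslant\operatorname{Re}\lambda\leqslant C\xi^\theta,\qquad|\operatorname{Im}\lambda|\asymp\xi.$$

Take $F=A^*+mI$ with $m=\xi^\theta=1/\kappa$ and $M=1$, and take $x_1$ in this plane. For every real $\varepsilon$,

$$|1-\varepsilon(\lambda+m)|^2\geqslant1-\frac{(\operatorname{Re}\lambda+m)^2}{|\lambda+m|^2}\geqslant1-C\kappa^{-(2-2/\theta)}.$$

Since $2-2/\theta=2p/(2p-1)$, this proves the first assertion. For the second, take $F=A^*$ and $\xi=t^{-1/\theta}$. Then $|\lambda e^{-t\lambda}|\geqslant ct^{-1/\theta}$. ∎

**8.** We close with some remarks on the hypotheses.

1) The exponent $2p/(2p-1)$ tends to $4/3$ as $p\downarrow2$, whereas at $p=2$ the exponent is $2$. The constants therefore degenerate as $p\downarrow2$. As $p\to\infty$ the exponent tends to $1$, the value for $\ell_\infty^n$ in $^{(4)}$.

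2) Theorems 1 and 2 fail in complex $L_p$. They also fail in the subspace of real $L_p(0,1)$ spanned by $\cos2\pi s$ and $\sin2\pi s$. In both cases the rotation of item 1 is available.

3) The factor $\kappa^2$ in Theorem 1 is not claimed to be best possible. It affects only the logarithm: relative error $\eta\leqslant1/2$ is reached in $O\big(\kappa^{2p/(2p-1)}\log(\kappa/\eta)\big)$ steps. By Theorem 3, for large $\kappa$ and $\eta\leqslant1/\kappa$ this order is exact for process (1) in $L_p(0,1)$.

4) For $1<p<2$ the norm is not smooth in the sense of $^{(1)}$, and we have not proved analogues of Theorems 1 and 2.

## CITED LITERATURE

1. M. M. Vainberg, *On the convergence of the method of steepest descent for nonlinear equations*, DAN, **130**, No. 1, 9 (1960).
2. C. E. Chidume, Proc. Amer. Math. Soc., **99**, No. 2, 283 (1987).
3. C. E. Chidume, *Geometric Properties of Banach Spaces and Nonlinear Iterations*, Lecture Notes in Math., **1965**, 2009.
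4. A. Davydov, S. Jafarpour, A. V. Proskurnikov, F. Bullo, *Non-Euclidean monotone operator theory and applications*, J. Mach. Learn. Res., **25** (2024); arXiv:2303.11273, Lemma 19 and Theorem 26.
5. B. Lemmens, O. van Gaans, Israel J. Math., **171**, 425 (2009).
6. M. Martín, J. Merí, M. Popov, *On the numerical index of real $L_p(\mu)$-spaces*, Israel J. Math., **184**, 183 (2011); arXiv:0903.2704.
7. M. Langer, V. Maz'ya, J. Funct. Anal., **164**, 73 (1999).
8. D. Li, Y. Sire, *Remarks on the Bernstein inequality for higher order operators and related results*, arXiv:2109.07952, Theorems 3.2 and 3.3.
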